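# Leakage That Does Not Accumulate: Non-Gaussian Noise Injection for Locally Dependent Side Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Masking and artificial noise slow down side-channel attacks, but an attacker who observes enough leakage points normally recovers the secret anyway. We show that a suitable noise law removes this accumulation. Consider a secret from a fixed finite alphabet and $m$ bounded leakage points whose law is known to the designer and has, given the secret, a dependency graph of bounded degree. We construct additive noise, independent of the secret and of the masks, under which the mutual information between the secret and the whole observation is controlled by the largest normalized gap between conditional moments. If the moments of degree below $d$ do not depend on the secret, power $\sigma^2$ per point gives leakage $O(\sigma^{-2d})$ uniformly in $m$. In contrast, if $d\ge2$ and the squared gaps of degree $d$ sum to $\Omega(m)$, Gaussian noise of any covariance needs power $\Omega(m^{1/d})$ per point. When each point takes boundedly many values, a converse for all noise laws shows that a geometric program gives the minimum noise power, up to factors independent of $m$ and an additive signal and physical-noise term. For a binary secret whose pointwise means and variances do not leak, we also determine the exact high-power constant for long traces.

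**Index Terms**—Side-channel attacks, masking, mutual information, artificial noise injection, cumulants.

## I. Introduction

A side-channel attacker infers a secret $U$ from noisy measurements $Y=(Y_1,\dots,Y_m)$ of internal signals $X=(X_1,\dots,X_m)$. A designer can answer by injecting noise, at a cost in power. Following Jin *et al.* [1], Woo *et al.* [2] asked how to spend a given power budget so as to minimize $I(U;Y)$. They made the problem tractable by taking Gaussian noise and replacing $I(U;Y)$ with the upper bound $\sum_i I(X_i;Y_i)$.

This bound takes no account of masking, which splits each sensitive value into $d$ random shares [3], [4]. Masking lowers the information in one sharing to the order of $\sigma^{-2d}$, where $\sigma^2$ is the noise power. These small amounts still add up. Security bounds for masked circuits grow with the number of observed operations [5], [6], and horizontal attacks exploit the repeated use of shares [7]. Repeated measurements are also the main obstacle to bounded security for stateless primitives [8].

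We return to the original objective $I(U;Y)$ and allow any joint law for the noise. We assume that the leakage is bounded, that its law is known, and that its dependency graph given the secret has bounded degree. Our main result is that the sum over leakage points can then be replaced by a maximum. For a fixed secret alphabet, the leakage of the whole observation is controlled by the single worst normalized moment gap, however large $m$ is (Theorem 1). For long secrets that enter through small local variables, the bound grows with the number of distinct variables, and not with the number of times they are processed (Theorem 2). This covers a masked circuit that is run repeatedly on the same input while its refreshing steps also leak.

For leakage points with boundedly many values, we prove a converse in terms of the same maximum (Theorem 3). Up to constants and a baseline term, the optimal allocation is therefore the solution of a geometric program (Corollary 1). No Gaussian noise, however correlated, gives a size-independent bound when the squared gaps of leading degree $d\ge2$ sum to $\Omega(m)$ (Theorem 4). Finally, for a binary secret that leaks through covariances but not through pointwise means or variances, we find the exact leading term of the optimal leakage for long traces and high power (Theorem 5).

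## II. System Model and Background

### A. Side-Channel Model

The secret $U$ is uniform on a set of size $M\ge2$. Given $U=u$, the vector $X\in\mathbb R^m$ has law $P_u$, with expectation $\mathbb E_u$. Its randomness comes from the masks. The vector contains all points of all observed executions, and $|X_i|\le a_i$ with $a_i>0$. As in [2], the attacker sees
$$Y=X+N+Z .$$
The physical noise $Z$ is centered Gaussian with variances $\mathsf Z_i\ge0$. The artificial noise $N$ may have any joint law, which the attacker knows. The three objects $(U,X)$, $N$ and $Z$ are independent. We write $W=N+Z$. Logarithms are natural.

The leakage is called *$D$-local* if there is a graph on $[m]=\{1,\dots,m\}$ with two properties:

1. Every vertex has fewer than $D$ neighbors.
2. Under every $P_u$, the vectors $X_S$ and $X_{S'}$ are independent whenever $S$ and $S'$ are disjoint and no edge joins them.

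In such a graph, a given vertex lies in at most $(eD)^{k-1}$ connected sets of size $k$ [9].

### B. Moment Gaps and Related Work

For a multi-index $\alpha\ne0$ and a vector $s$ of positive scales, define
$$\gamma_\alpha=\max_{u,u'}\big|\mathbb E_uX^\alpha-\mathbb E_{u'}X^\alpha\big|,\qquad \mu(s)=\sup_{\alpha\ne0}\frac{\gamma_\alpha}{\alpha!\,s^\alpha}.$$
Note that $\mu(ts)\le\mu(s)/t$ for $t\ge1$. The leakage has *order at least $d$* if $\gamma_\alpha=0$ for $|\alpha|<d$. In that case, if all $a_i$ equal $a$ and all $s_i$ equal a number $s\ge a$,
$$\mu(s)\le2(a/s)^d. \tag{1}$$

*1) Masking:* This notion of order is the bounded moment model of Barthe *et al.* [10]. The bounds in [3], [5], [6] assume independent noise on different leakages. We instead design the dependence of the noise.

*2) Noise design:* Non-Gaussian noise is known to be optimal for some scalar discrete inputs [11], [12]. Correlated Gaussian noise is used to bound mutual information in [13]. Running a decoy computation under a false key is an existing countermeasure [14]. The squared-cosine density in Section IV-B is the classical minimizer of Fisher information on an interval [15], and it was proposed as privacy noise in [16].

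*3) Techniques:* Ruzsa and Székely [17] showed that convolution can turn a signed measure of positive mass into a positive one; see also [18]. We need a quantitative statement of this kind that is uniform in the dimension. The inductions in Lemmas 2 and 3 follow Dobrushin's method for polymer partition functions [19], [20].

### C. A Density with Controlled Derivatives

**Lemma 1.** There is an even, positive probability density $f$ on $\mathbb R$ that extends to an entire function and satisfies $f(x)=O(x^{-4})$, $\int x^2f<38.3$, and $|f^{(k)}|\le f$ for all $k\ge1$.

*Proof:* Let $v(t)=\sinh(3(1-|t|))$ on $[-1,1]$ and $v=0$ elsewhere. Its Fourier transform is
$$g(x)=\int v(t)e^{itx}dt=\frac{6(\cosh3-\cos x)}{x^2+9},$$
so $(x^2+9)g(x)>54$.

For $k\ge1$, the quantity $(x^2+9)|g^{(k)}(x)|$ is at most the total variation of the measure $9t^kv-(t^kv)''$. This measure has atoms of size $3$ at $\pm1$ and no atom at $0$. On $(0,1)$ its density is $-k(k-1)t^{k-2}v-2kt^{k-1}v'$.

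Put $c_k=\int_0^1kt^{k-1}|v'|\,dt$. Then $c_1=\sinh3<10.1$. Since $|v'|$ decreases on $(0,1)$, we have $c_k\le c_2=\frac23(\cosh3-1)<6.1$ for $k\ge2$. For such $k$, integration by parts gives $\int_0^1k(k-1)t^{k-2}v\,dt=c_k$. The total variation is thus at most $\max\{6+4c_1,\,6+6c_2\}<54$, and $|g^{(k)}|\le g$.

Take $f(x)$ proportional to $g(x/2)^2$. Leibniz's rule gives $|f^{(k)}|\le f$. By Plancherel's theorem,
$$\int x^2f=\frac{4\int v'^2}{\int v^2}=36\,\frac{\sinh6+6}{\sinh6-6}<38.3.\qquad\blacksquare$$

For a power series $p=\sum_\alpha p_\alpha z^\alpha$ in $m$ variables and positive radii $r=(r_i)$, define
$$\|p\|_r=\sum_\alpha|p_\alpha|r^\alpha,\qquad [p]_r=\max_i\sum_{\alpha:\,\alpha_i>0}|p_\alpha|r^\alpha .$$
The series with $\|p\|_r<\infty$ form a Banach algebra. We call $[p]_r$ the *local norm*.

Let $f_b(x)=\prod_ib_if(b_ix_i)$, so that $|\partial^\alpha f_b|\le b^\alpha f_b$. For $\|p\|_b<\infty$, put
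$$\Phi_b(p)=\sum_\alpha p_\alpha(-\partial)^\alpha f_b .$$
This series is dominated by $\|p\|_bf_b$, and its integral is $p(0)$. Let $P$ be a law whose moment generating function $\Psi$ is finite everywhere. Expanding $\partial^\alpha f_b(y-x)$ in powers of $x$ and applying Fubini's theorem gives
$$P*\Phi_b(p)=\Phi_b(\Psi p). \tag{2}$$
We write $\Psi_u(z)=\mathbb E_ue^{z\cdot X}$, and we let $K_u=\log\Psi_u$ be the cumulant series.

## III. Optimal Artificial Noise for Locally Dependent Leakage

A decoy execution with secret $u$ multiplies the moment generating function of the observation by $\Psi_u$. Power $\sigma^2$ pays for about $\sigma^2$ such decoys. However, only the ratios $\Psi_u/\Psi_{u_0}$ help to hide the secret, and at order $d$ these ratios are $1+O(|z|^d)$. They need not be moment generating functions. We show that the density $f_b$ can nevertheless absorb about $\sigma^d$ of them and remain positive, in every dimension.

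### A. Noise Construction

The first lemma is the key step. Its hypothesis concerns only the local norm, so $\|H\|_b$ may grow linearly in $m$.

**Lemma 2 (Positivity).** Let $H$ be a real power series with $H(0)=0$ and $[H]_{2b}\le1/4$. Then $\Phi_b(e^H)$ is a probability density, and its $i$th coordinate has second moment at most $39/b_i^2$.

*Proof:* For nonempty $S\subseteq[m]$, let $H_S$ collect the monomials of $H$ with support exactly $S$. Put $B_S=e^{H_S}-1$ and $\beta_S=2^{|S|}\|B_S\|_b$. Since $2^{|S|}\|H_S\|_b\le\|H_S\|_{2b}$, we have $\beta_S\le e^{\|H_S\|_{2b}}-1$. Hence, for every $i$,
$$\sum_{S\ni i}\beta_S\le e^{1/4}-1<\tfrac13. \tag{3}$$

Fix $x\in\mathbb R^m$ and let $\ell(p)=\Phi_b(p)(x)/f_b(x)$. Then $\ell(z^\alpha)=\prod_i\ell_i(\alpha_i)$, where $\ell_i(0)=1$ and $|\ell_i(k)|\le b_i^k$. For $V\subseteq[m]$, let $\ell_V$ be the linear map that replaces $z_i^k$ by $\ell_i(k)$ for each $i\in V$. It does not increase $\|\cdot\|_b$, and $\ell\circ\ell_V=\ell$. It also commutes with multiplication by any series that does not involve $z_V$.

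For a family $\mathcal F$ of nonempty sets, write $\Pi_{\mathcal F}=\prod_{S\in\mathcal F}(1+B_S)$. We claim that, for every $V$ and every series $p$ in the variables $z_V$,
$$\ell(\Pi_{\mathcal F})>0,\qquad |\ell(p\,\Pi_{\mathcal F})|\le2^{|V|}\|p\|_b\,\ell(\Pi_{\mathcal F}). \tag{4}$$

We use induction on $|\mathcal F|$, the empty family being immediate. If $\mathcal F'\subsetneq\mathcal F$ and $S\in\mathcal F\setminus\mathcal F'$, the induction hypothesis with $p=B_S$ gives
$$\ell(\Pi_{\mathcal F'\cup\{S\}})\ge(1-\beta_S)\,\ell(\Pi_{\mathcal F'})>0. \tag{5}$$
This proves the first part of (4).

For the second part, let $\mathcal F_1$ consist of the members of $\mathcal F$ that meet $V$, and let $\mathcal F_0$ be the rest. If $\mathcal F_1$ is empty, then $\ell(p\Pi_{\mathcal F})=\ell(p)\ell(\Pi_{\mathcal F})$ and we are done. Otherwise,
$$\ell(p\,\Pi_{\mathcal F})=\sum_{\mathcal G\subseteq\mathcal F_1}\ell\Big(\ell_V\Big(p\prod_{S\in\mathcal G}B_S\Big)\,\Pi_{\mathcal F_0}\Big).$$
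The series $\ell_V(\cdots)$ involves at most $\sum_{S\in\mathcal G}|S|$ variables. Applying the induction hypothesis to $\mathcal F_0$, and then (5), we obtain
$$|\ell(p\,\Pi_{\mathcal F})|\le\|p\|_b\,\ell(\Pi_{\mathcal F_0})\prod_{S\in\mathcal F_1}(1+\beta_S)\le\|p\|_b\,\ell(\Pi_{\mathcal F})\prod_{S\in\mathcal F_1}\frac{1+\beta_S}{1-\beta_S}.$$
By log-convexity, $(1+\beta)/(1-\beta)\le8^\beta$ on $[0,1/3]$. By (3), the last product is at most $8^{|V|/3}=2^{|V|}$. This proves (4).

Taking all nonempty sets as $\mathcal F$ shows that $\Phi_b(e^H)(x)>0$. Its integral is $1$. Let $h_1$ and $h_2$ be the coefficients of $z_i$ and $z_i^2$ in $H$. Termwise integration by parts gives
$$\int x_i^2\,\Phi_b(e^H)=\frac{\int x^2f}{b_i^2}+2h_2+h_1^2\le\frac{38.3+1/8+1/64}{b_i^2}.\qquad\blacksquare$$

The next lemma bounds the local norm of a decoy by the moment gaps.

**Lemma 3 (Cumulant gaps).** Suppose that the leakage is $D$-local. Let $s_i\ge a_i$ and $r_i=1/(21Ds_i)$. Then $\|K_u\|_r<\infty$ and $[K_u-K_{u'}]_r\le2\mu(s)$ for all $u,u'$.

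*Proof:* All norms are taken at radius $r$. Fix any number $\mu>\mu(s)$. For connected $S$, put
$$w_u(S)=\mathbb E_u\prod_{i\in S}(e^{z_iX_i}-1)=\sum_{\operatorname{supp}\alpha=S}\frac{\mathbb E_uX^\alpha}{\alpha!}z^\alpha .$$
Since $\sum_{k\ge1}(21D)^{-k}\le1/(20D)$,
$$\|w_u(S)\|\le(20D)^{-|S|},\qquad\|w_u(S)-w_{u'}(S)\|\le\mu\,(20D)^{-|S|}.$$
For complex $\zeta$, let $w=w_{u'}+\zeta(w_u-w_{u'})$ and
$$\Xi(V)=\sum_{V'\subseteq V}\ \prod_{S\text{ component of }V'}w(S).$$
By locality, $\Xi([m])$ equals $\Psi_{u'}$ at $\zeta=0$ and $\Psi_u$ at $\zeta=1$. For $|\zeta|\le1/\mu$ we have $\|w(S)\|\le(10D)^{-|S|}$.

For such $\zeta$, we show by induction on $|V|$ that $\Xi(V)$ is invertible and that, for $i\in V$, the ratio $R(i,V)=\Xi(V)/\Xi(V\setminus i)$ satisfies $\|R(i,V)-1\|\le1/(2D)$. Let $S^+$ denote $S$ together with its neighbors. Separating the component that contains $i$ gives
$$R(i,V)-1=\sum_{\substack{i\in S\subseteq V\\ S\text{ connected}}}w(S)\,\frac{\Xi(V\setminus S^+)}{\Xi(V\setminus i)} .$$
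The last ratio is a product of fewer than $D|S|$ inverses of earlier ratios $R$. Its norm is therefore at most $(1-\frac1{2D})^{-D|S|}\le2^{|S|}$. Hence
$$\|R(i,V)-1\|\le\sum_{k\ge1}(eD)^{k-1}(5D)^{-k}=\frac1{(5-e)D}\le\frac1{2D},$$
which completes the induction.

It follows that $\log\Xi([m])=\sum_j\log R(j,[j])$ has finite norm. Setting $z_i=0$ turns $\Xi([m])$ into $\Xi([m]\setminus i)$. Thus the monomials of $\log\Xi([m])$ that involve $z_i$ sum to $\log R(i,[m])$. This series is analytic in $\zeta$ and has norm less than $1$ on $|\zeta|\le1/\mu$.

If $\mu<1$, the Schwarz lemma shows that its values at $\zeta=1$ and $\zeta=0$ differ by at most $2\mu$ in norm. If $\mu\ge1$, the same bound follows from $[K_u]_r,[K_{u'}]_r\le1$, which is the case $\zeta=0$ for each secret. Let $\mu$ decrease to $\mu(s)$. $\blacksquare$

It remains to choose the number of decoys of each kind. Let $\mathbf 1_v$ denote the $v$th unit vector.

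**Lemma 4 (Decoy counts).** For integers $n,T\ge1$, there is a random vector $\lambda\in\mathbb Z_{\ge0}^n$ with $\sum_v\lambda_v=T-1$ such that $I(V;\lambda+\mathbf 1_V)\le18n^2/T^2$ for every random variable $V\in[n]$ independent of $\lambda$.

*Proof:* On vectors $k\in\mathbb Z_{\ge0}^n$ with sum $t$, consider the Pólya law
$$\pi_t(k)=\binom{t+3n-1}{t}^{-1}\prod_v\binom{k_v+2}{2}.$$
The normalization follows from $\sum_j\binom{j+2}2x^j=(1-x)^{-3}$. Take $\lambda\sim\pi_{T-1}$. The likelihood ratio of $\lambda+\mathbf 1_v$ with respect to $\pi_T$ is
$$\frac{T+3n-1}{T}\Big(1-\frac2{k_v+2}\Big).$$
Under $\pi_T$, the same generating function gives
$$\mathbb E\frac4{(k_v+2)^2}\le2\,\mathbb E\binom{k_v+2}2^{-1}=2\,\frac{\binom{T+3n-3}{T}}{\binom{T+3n-1}{T}}\le2\Big(\frac{3n-1}{T+3n-1}\Big)^2 .$$
So the $\chi^2$-divergence of $\lambda+\mathbf 1_v$ from $\pi_T$ is at most $18n^2/T^2$ for every $v$. This bounds the Kullback–Leibler divergence, and hence the mutual information. $\blacksquare$

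### B. Size-Independent Leakage

**Theorem 1.** Suppose that the leakage is $D$-local, and let $s_i\ge a_i$. There is an artificial noise such that
$$\mathbb EN_i^2\le(263Ds_i)^2\ \text{ for all }i,\qquad I(U;Y)\le\big(34M\mu(s)\big)^2 .$$
In particular, suppose that the order is at least $d$, that $a_i=a$, and that $\sigma\ge263Da$. Then power $\sigma^2$ per point achieves, for every $m$,
$$I(U;Y)\le(68M)^2\Big(\frac{263Da}{\sigma}\Big)^{2d}.$$

*Proof:* If $\mu=\mu(s)$ is zero, the laws $P_u$ coincide and no noise is needed. Otherwise, fix a secret $u_0$ and put $h_u=K_u-K_{u_0}$. Take $r$ from Lemma 3, and let $b=r/2$ and $T=\lfloor1/(8\mu)\rfloor+1$.

Draw $\lambda$ from Lemma 4 with $n=M$, and set $H_\lambda=\sum_u\lambda_uh_u$. Lemma 3 gives $[H_\lambda]_{2b}\le2\mu(T-1)\le1/4$. By Lemma 2, we may draw $N$, given $\lambda$, from the density $\Phi_b(e^{H_\lambda})$. Its powers are at most $39(42Ds_i)^2\le(263Ds_i)^2$.

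By (2), the density of $X+N$ given $U=u$ and $\lambda$ is
$$\Phi_b\big(\Psi_ue^{H_\lambda}\big)=\Phi_b\big(\Psi_{u_0}e^{H_{\lambda+\mathbf 1_u}}\big).$$
It depends on $(u,\lambda)$ only through $\lambda+\mathbf 1_u$. Hence $U\to\lambda+\mathbf 1_U\to Y$ is a Markov chain, and
$$I(U;Y)\le18M^2/T^2\le1152M^2\mu^2 .$$
The last assertion follows from (1). $\blacksquare$

The factor $M$ makes Theorem 1 suitable for a short secret, such as a subkey. A long key usually enters each operation only through a small sensitive variable. We say that $D$-local leakage *has $J$ sensitive variables of size $Q$* if there are labels $j(i)\in[J]$ and functions $v_1,\dots,v_J$ of the secret such that:

1. Each $v_j$ takes at most $Q$ values.
2. For connected $S$, the law of $X_S$ under $P_u$ depends on $u$ only through $(v_{j(i)}(u))_{i\in S}$.
3. Each label has fewer than $D$ neighbors, where distinct labels are neighbors if they label adjacent points.

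**Theorem 2.** Suppose that the leakage is $D$-local and has $J$ sensitive variables of size $Q$. For $s_i\ge a_i$, there is an artificial noise with
$$\mathbb EN_i^2\le(2\cdot10^4D^3Qs_i)^2\ \text{ for all }i,\qquad I(U;Y)\le J\mu(s)^2,$$
whatever the values of $m$ and $M$.

*Proof:* Keep $\mu>0$, $r$ and $h_u$ as above. The coefficient of $z^\alpha$ in $K_u$ is determined by the law of $X_{\operatorname{supp}\alpha}$. It vanishes if $\operatorname{supp}\alpha$ is disconnected. Therefore $h_u=\sum_Bh_{u,B}$, where $B$ ranges over connected sets of labels and $h_{u,B}$ collects the monomials whose support has label set $B$.

The series $h_{u,B}$ depends on $u$ only through $v_B(u)=(v_j(u))_{j\in B}$. It involves $z_i$ only if $j(i)\in B$. Its monomials have degree at least $|B|$, so $[h_{u,B}]_{\theta r}\le2\mu\theta^{|B|}$ for $\theta\le1$.

Let $\theta=1/(72D^2Q)$, $b=\theta r/2$ and $T_B=\lfloor(6DQ)^{|B|}/\mu\rfloor+1$. Independently for each $B$, draw counts $\lambda^B$ from Lemma 4, with parameter $T_B$, on the range of $v_B$. Let $H$ be the sum of the corresponding series $h_{\cdot,B}$ with these multiplicities. Then
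$$[H]_{2b}\le2\sum_{k\ge1}(eD)^{k-1}(12D)^{-k}<\tfrac14 .$$
Draw $N$ from $\Phi_b(e^H)$. Lemma 2 gives the power bound.

By (2), the conditional law of $Y$ depends only on the vectors $\lambda^B+\mathbf 1_{v_B(U)}$. These are independent given $U$, so
$$I(U;Y)\le\sum_B\frac{18Q^{2|B|}}{T_B^2}\le18J\mu^2\sum_{k\ge1}(eD)^{k-1}(36D^2)^{-k}\le J\mu^2 .\qquad\blacksquare$$

**Example 1 (A masked circuit run repeatedly).** Consider a Boolean circuit of $J$ gadgets acting on $d$-sharings, with independent uniform initial sharings. Each gadget reads at most two sharings, and each sharing is read by at most two gadgets. Each gadget uses fresh randomness and, for every fixed input, outputs a uniform sharing of its result. The multiplication gadget of [4] has this property, as does any gadget followed by a full refresh. Each gadget has at most $w$ leakage points, and each point is a function of one wire, bounded by $a$.

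Run the circuit any number of times on the same public input. Between runs, the key passes through refresh gadgets, which also leak and are counted in $J$. Given the key, all sharings are independent. The leakage of a gadget can be generated from its own input and output sharings and private randomness (cf. [21], [22]). Hence the leakage is $7w$-local. Labeling points by the position of their gadget within a run gives $J$ sensitive variables of size $4$.

If the resulting computation is secure against $d-1$ probes, the order is at least $d$. Theorem 2 with $s_i=2a$ then gives
$$I(U;Y)\le4^{1-d}J$$
at power $O(w^6a^2)$ per point, for any key length and any number of runs.

**Remark 1.** The noise is built from the exact laws $P_u$, so public inputs must be fixed in advance and known to the designer. The counts $\lambda$ are drawn once and must remain hidden. The power constraint is on average, and the noise has unbounded amplitude. We have not optimized the constants, and we make no claim about efficient sampling. When the runs are independent given $U$, the noise of Theorem 1 is independent across runs given $\lambda$.

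### C. Converse and Optimal Allocation

We now show that no noise law improves on the quantity $\mu$. The assumption below holds for bit, Hamming-weight and Hamming-distance leakage of words of fixed length. Locality is not needed.

**Theorem 3.** Suppose that each $X_i$ takes at most $k\ge2$ values. There is a constant $C_k\ge1$, depending only on $k$, such that for every artificial noise and all $\sigma_i>0$ with $\sigma_i^2\ge\max\{a_i^2,\mathbb EW_i^2\}$,
$$I(U;Y)\ge\frac{\mu(C_k\sigma)^2}{4M},\qquad\sigma=(\sigma_1,\dots,\sigma_m).$$

*Proof:* Let $v(t)=\sum_{j=1}^kc_je^{i\omega_jt}$ with $\omega_j\in[-1,1]$, and let $\xi$ be standard normal. We first show that, for some $A_k\ge1$ and every $n\ge0$,
$$\mathbb E|v(\xi)|^{-1/k}\le A_k\,\big|v^{(n)}(0)/n!\big|^{-1/k}. \tag{6}$$

We may assume $v\ne0$. Write $\|v\|=\sup_{[-1,1]}|v|$. The Turán–Nazarov inequality [23] states that $\sup_I|v|\le(C|I|/|E|)^{k-1}\sup_E|v|$ for every interval $I$ and every $E\subseteq I$ of positive measure, with $C$ absolute. Applying it to $I=[-R,R]$ for $R=1,2,\dots$ and summing against the Gaussian density gives
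$$\Pr\big(|v(\xi)|\le\eta\|v\|\big)\le C'\eta^{1/(k-1)} .$$
Thus $\mathbb E|v(\xi)|^{-1/k}=O_k(\|v\|^{-1/k})$.

Moreover, $v$ solves $\prod_j(\partial-i\omega_j)v=0$. The frequencies and the unit-norm initial data of this equation range over a compact set. Hence the supremum of $|v|$ on the complex unit disc is $O_k(\|v\|)$. Cauchy's estimate now gives (6).

Fix $\alpha$ with support $S$ and $\gamma_\alpha>0$, and choose $u,u'$ attaining $\gamma_\alpha$. Let $\delta$ be the $L^1$ distance between the laws of $Y$ under $u$ and $u'$. Pinsker's inequality gives $I(U;Y)\ge\delta^2/(4M)$.

Put $G(t)=\Psi_u(it)-\Psi_{u'}(it)$, and let $\varphi$ be the characteristic function of $W$. Then $|G(t)\varphi(t)|\le\delta$ for all $t$. Take $t_i=\xi_i/\sigma_i$ for $i\in S$, with independent standard normal $\xi_i$, and $t_i=0$ otherwise. By Jensen's inequality,
$$\mathbb E|\varphi(t)|^{1/k}\ge\mathbb E\varphi(t)=\mathbb E\exp\Big(-\sum_{i\in S}\frac{W_i^2}{2\sigma_i^2}\Big)\ge e^{-|S|/2}.$$

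As a function of each $\xi_i$, $G$ has the form of $v$. The same is true of its Taylor coefficients in the other variables. Applying (6) one variable at a time gives
$$\mathbb E|G(t)|^{-1/k}\le A_k^{|S|}\Big(\frac{\gamma_\alpha}{\alpha!\,\sigma^\alpha}\Big)^{-1/k}.$$
Combine these bounds with $|\varphi|\le\delta/|G|$ and $|S|\le|\alpha|$. We obtain $\delta\ge\gamma_\alpha/(\alpha!(C_k\sigma)^\alpha)$ with $C_k=(\sqrt e\,A_k)^k$. Taking the supremum over $\alpha$ finishes the proof. $\blacksquare$

Let $\mathsf N_0^*(\epsilon)$ be the infimum of $\sum_i\mathbb EN_i^2$ over all noise laws with $I(U;Y)\le\epsilon$. Let $\mathsf G(\epsilon)$ be the value of
$$\begin{aligned}&\underset{s}{\text{minimize}}&&\sum_{i=1}^ms_i^2\\&\text{subject to}&&\gamma_\alpha\le\sqrt\epsilon\,\alpha!\,s^\alpha\ \text{ for all }\alpha\ne0,\qquad s_i\ge a_i .\end{aligned} \tag{7}$$
This geometric program is convex in the variables $\log s_i$ for every input law.

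**Corollary 1.** For $D$-local leakage with at most $k$ values per point, and every $\epsilon>0$,
$$\frac{\mathsf G(\epsilon)}{4MC_k^2}-\sum_i(a_i^2+\mathsf Z_i)\ \le\ \mathsf N_0^*(\epsilon)\ \le\ (9000DM)^2\,\mathsf G(\epsilon).$$

*Proof:* If $s$ is feasible for (7), apply Theorem 1 to $34Ms$. Conversely, take a noise with leakage at most $\epsilon$ and put $\sigma_i^2=\mathbb EN_i^2+\mathsf Z_i+a_i^2$. By Theorem 3, $2\sqrt M\,C_k\sigma$ is feasible for (7). $\blacksquare$

**Example 2 (Repeated sharings).** Suppose that a bit is shared independently many times into $d$ shares, and that each share of the $j$th sharing leaks as $\pm\sqrt{\mathsf P_j}$. A moment depends on the bit only if all exponents in some sharing are odd. Hence, for $s_i\ge a_i$,
$$\mu(s)=2\max_j\prod_{i\in\text{sharing }j}\frac{\sqrt{\mathsf P_j}}{s_i}.$$
For $\epsilon\le1$, the solution of (7) is $s_i^2=(4/\epsilon)^{1/d}\mathsf P_j$. It equalizes the signal-to-noise ratios, at a level that does not depend on the number of sharings.

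## IV. Comparison with Gaussian Noise

In this section $a_i=1$, and $\sigma$ is a scalar.

### A. Gaussian Noise with Arbitrary Covariance

**Theorem 4.** Suppose that the leakage is $D$-local and has order at least $d\ge2$. Suppose that the tensor $\Gamma=\mathbb E_uX^{\otimes d}-\mathbb E_{u'}X^{\otimes d}$ has Frobenius norm $\|\Gamma\|_F^2\ge\nu m$, where $\nu>0$. If $W$ is any Gaussian vector with $\mathbb E|W|^2\le m\sigma^2$ and $\sigma\ge1$, then $u$ and $u'$ can be distinguished with error probability at most $C\sigma^{2d}/m$. The constant $C$ depends only on $d$, $D$ and $\nu$.

*Proof:* Implied constants depend only on $d,D,\nu$. We may center $W$.

A joint cumulant of $X$ of degree at most $2d$ is $O(1)$, and it vanishes unless its indices form a connected set. Split the indices of such a cumulant tensor into two nonempty groups. The resulting matrix has $O(1)$ nonzero entries in each row and column, so its operator norm is $O(1)$. Since the lower moments agree, $\Gamma$ is the difference of the two cumulant tensors of degree $d$. As an $m\times m^{d-1}$ matrix, it therefore has operator norm at most some $C_1=O(1)$.

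Let $\Pi$ project onto the eigenspaces of $\operatorname{Cov}W$ with eigenvalue at most $\sigma^2/\eta$. Its corank is at most $\eta m$. For $\Gamma'=\Pi^{\otimes d}\Gamma$ and a small constant $\eta>0$,
$$\|\Gamma'\|_F^2\ge\|\Gamma\|_F^2-dC_1^2\eta m\ge\nu m/2 .$$

Put $\widetilde Y=X+\Pi W$. Let $\mathcal W_u$ be the Wick product of degree $d$, that is, the $d$th derivative tensor of $e^{z\cdot\widetilde Y}/\mathbb E_ue^{z\cdot\widetilde Y}$ at $z=0$. Then $\mathbb E_u\mathcal W_u=0$ and $\mathcal W_{u'}=\mathcal W_u+\Gamma$. The statistic $\langle\Gamma',\mathcal W_{u'}\rangle$ is a function of $\Pi\widetilde Y=\Pi Y$. Its mean is $0$ under $u'$ and $\|\Gamma'\|_F^2$ under $u$.

By the diagram formula [24], the covariance of two entries of $\mathcal W_u$ is a sum of products of joint cumulants of $\widetilde Y$. The sum runs over the partitions of the $2d$ indices in which every block meets both entries. Each block contributes a matrix of operator norm $O(\sigma^2)$, and there are at most $d$ blocks. The variance of the statistic is thus $O(\sigma^{2d}\|\Gamma'\|_F^2)$ under either secret. Chebyshev's inequality finishes the proof. $\blacksquare$

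Under these assumptions, keeping the leakage of a secret bit below half a bit takes Gaussian power $\Omega(m^{1/d})$ per point. Theorem 1 does it with constant power.

### B. High-Power Regime

For $U\in\{0,1\}$, let $L_m(\sigma)$ be the infimum of $I(U;Y)$ over all noise laws with $\sum_i\mathbb EN_i^2\le m\sigma^2$. Let $C_u$ be the covariance of $P_u$, and put $A=C_1-C_0$. Write $|A|=(A^2)^{1/2}$ and $\|A\|_*=\operatorname{tr}|A|$.

**Theorem 5.** Consider a sequence of $D$-local models with $m\to\infty$, with $D$ fixed, and with all $\mathsf Z_i$ at most a fixed $\mathsf Z$. Suppose that each $X_i$ has the same mean and variance under both secrets, and that $\|A\|_*/m\to\nu>0$. Then, as $\sigma\to\infty$, both $\liminf_mL_m(\sigma)$ and $\limsup_mL_m(\sigma)$ equal
$$(1+o(1))\,\frac{\pi^2\nu^2}{8\sigma^4}.$$

*Proof:* Let $\varepsilon=2U-1$. For any observation, the mutual information is $\mathbb E\psi(x)$, where $x$ is the posterior mean of $\varepsilon$, $\psi(0)=\psi'(0)=0$, and $\psi''(x)=1/(1-x^2)$. Comparing second derivatives gives $x^2/2\le\psi(x)\le1-\sqrt{1-x^2}$. So an observation $O$ with conditional densities $q_0,q_1$ satisfies, for every bounded $g$,
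$$\mathbb E\big[\varepsilon g(O)-\tfrac12g(O)^2\big]\le I(U;O)\le\tfrac12\int(\sqrt{q_1}-\sqrt{q_0})^2 . \tag{8}$$

*Achievability.* Write $h=K_1-K_0=\frac12z^{\mathsf T}Az+\tilde h$, where $\tilde h$ has only terms of degree at least $3$. Lemma 3 with $s_i=1$ gives $[\tilde h]_{\theta r}\le4\theta^3$ for $\theta\le1$.

For $\Lambda\ge1$, let $\lambda$ have density $q(t)=\Lambda^{-1}\cos^2(\pi t/2\Lambda)$ on $[-\Lambda,\Lambda]$. Put $\theta=(16\Lambda)^{-1/3}$ and $b=\theta r/2$. Given $\lambda$, let $N$ be the sum of independent vectors with laws
$$\mathcal N(0,\Lambda|A|+\lambda A)\qquad\text{and}\qquad\Phi_b(e^{\lambda\tilde h}).$$
The covariance is positive semidefinite, and Lemma 2 applies to the second law. Since $\operatorname{tr}A=0$, the total power is $\Lambda\|A\|_*+O_D(m\Lambda^{2/3})$.

By (2), the density of $X+N$ given $U=u$ and $\lambda$ is
$$\Phi_b\Big(\Psi_0\exp\big(\tfrac\Lambda2z^{\mathsf T}|A|z+(\lambda+u)h\big)\Big).$$
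Hence, by (8),
$$I(U;Y)\le I(U;\lambda+U)\le\tfrac12\int\big((\sqrt q)'\big)^2=\frac{\pi^2}{8\Lambda^2}.$$
For any $\eta\in(0,1)$, the choice $\Lambda=(1-\eta)\sigma^2/\nu$ meets the budget when $\sigma$ and $m$ are large.

*Converse.* Subtract the common mean of $X$ from $X$ and $Y$. Let $\Theta=\operatorname{sign}(A)$, so that $\|\Theta\|_{\mathrm{op}}\le1$ and $\operatorname{tr}(\Theta A)=\|A\|_*$. Put $S=W^{\mathsf T}\Theta W/m$ and $R=|W|^2/m$. The pair $(S,R)$ is independent of $U$, with $|S|\le R$ and $\mathbb ER\le\sigma^2+\mathsf Z$.

By locality, $\|C_u\|_{\mathrm{op}}\le D$, so $\mathbb E(X^{\mathsf T}\Theta W)^2\le Dm(\sigma^2+\mathsf Z)$. The variance bound in the proof of Theorem 4 gives $\operatorname{Var}_u(X^{\mathsf T}\Theta X)=O_D(m)$. The same estimates hold with the identity in place of $\Theta$. Put $\bar C=(C_0+C_1)/2$. As $m\to\infty$, uniformly over admissible noises,
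$$\frac1m\Big(Y^{\mathsf T}\Theta Y-\operatorname{tr}(\Theta\bar C),\ |Y|^2-\operatorname{tr}\bar C\Big)=\Big(S+\frac{\varepsilon\nu}2,\ R\Big)+o_P(1).$$

Fix $0<\omega<\pi/2$ and $\Lambda_0\ge\nu$. Apply the left inequality of (8) to this pair of statistics, with
$$g(s,\rho)=\frac{\nu\omega}{\Lambda}\tan\frac{\omega s}{\Lambda},\qquad\Lambda=\max\{\rho,0\}+\Lambda_0,$$
where $s$ is first clipped to $[-\Lambda,\Lambda]$. This function is bounded and Lipschitz, so the $o_P(1)$ term vanishes in the limit. Given $(S,R)$, Taylor's theorem shows that the remaining expectation is
$$\frac\nu2\,\partial_sg(S,R)-\frac12g(S,R)^2+O_{\nu,\omega}(\Lambda^{-3})=\frac{\nu^2\omega^2}{2\Lambda^2}+O_{\nu,\omega}(\Lambda^{-3}).$$
For any $\eta\in(0,1)$, a sufficiently large $\Lambda_0$, independent of $\sigma$, makes this at least $(1-\eta)\nu^2\omega^2/(2\Lambda^2)$. By Jensen's inequality,
$$\liminf_mL_m(\sigma)\ge\frac{(1-\eta)\nu^2\omega^2}{2(\sigma^2+\mathsf Z+\Lambda_0)^2}.$$
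Multiply by $\sigma^4$ and let $\sigma\to\infty$. Then let $\eta\to0$ and $\omega\to\pi/2$. $\blacksquare$

To leading order, the noise in this proof gives point $i$ a power proportional to $|A|_{ii}$.

**Example 3 (Two shares).** In Example 2 with $d=2$ and $\mathsf P_j=1$, we have $\nu=2$. The optimal leakage of unboundedly many sharings is therefore asymptotic to $\pi^2/(2\sigma^4)$. For a single sharing under white Gaussian noise of power $\sigma^2$, the posterior mean of $(-1)^U$ is $\tanh(Y_1/\sigma^2)\tanh(Y_2/\sigma^2)$, and the leakage is asymptotic to $1/(2\sigma^4)$. At high power, unlimited traces under optimal noise thus reveal as much as $\pi^2\approx9.9$ traces under white Gaussian noise.

**Remark 2 (Locality cannot be dropped).** Fix $d\ge3$ and $\sigma\ge1$, and let $\mathbb E|W|^2\le m\sigma^2$. Let $P_0,P_1$ be uniform on two cosets of a dual BCH code inside the next larger dual BCH code, written as $\pm1$ vectors. The code can be chosen so that both laws are $(d-1)$-wise uniform and distinct words have inner product $O_d(\sqrt m)$ [25].

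Let $\chi$ be the ramp that rises from $0$ at $1/3$ to $1$ at $2/3$. Put $F(y)=\sum_x\pm\chi(\langle x,y\rangle/m)$, summed over both cosets with the plus sign for $P_1$. If $n$ words have $\langle x,w\rangle\ge m/4$, then
$$nm/4\le|w|\big(nm+O(n^2\sqrt m)\big)^{1/2}.$$
So for $|w|^2\le9m\sigma^2$ and large $m$, we have $n=O(\sigma^2)$. Also $\langle X,w\rangle/m=o_P(1)$. Hence $F(w)=O(\sigma^2)$ and $F(w+X)=F(w)+\varepsilon+o_P(1)$.

In (8), take $g(y)$ to be $c\sigma^{-4}F(y)$ times a Lipschitz cutoff of $|y|^2/(m\sigma^2)$ that falls from $1$ at $3$ to $0$ at $4$. For a small constant $c$, this gives $\liminf_mI(U;Y)=\Omega(\sigma^{-4})$ for every noise law. Order $d$ alone therefore does not give the rate $\sigma^{-2d}$.

## V. Conclusion

We studied noise injection with the mutual information about the secret as the objective and with no restriction on the joint law of the noise. For known, bounded, locally dependent leakage and a fixed secret alphabet, constant power per point keeps the total leakage small for any number of points. For finitely valued leakage, a geometric program determines the required power up to constants and a baseline term. For masked implementations whose leading moment gaps are spread over the trace, Gaussian noise needs polynomially more power. Practical constants, efficient sampling, and robustness to an inexact leakage model remain open.

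## References

[1] S. Jin, M. Xu, R. Bettati, and M. Christodorescu, "Optimal energy efficient design of artificial noise to prevent side-channel attacks," in *Proc. IEEE WIFS*, 2022.

[2] J. Woo, D. Ryu, D. Seo, Y.-S. Kim, N. Lee, Y. Cassuto, and Y. Kim, "Mutual information minimization for side-channel attack resistance via optimal noise injection," arXiv:2504.20556, 2025.

[3] S. Chari, C. S. Jutla, J. R. Rao, and P. Rohatgi, "Towards sound approaches to counteract power-analysis attacks," in *Proc. CRYPTO*, 1999.

[4] Y. Ishai, A. Sahai, and D. Wagner, "Private circuits: Securing hardware against probing attacks," in *Proc. CRYPTO*, 2003.

[5] E. Prouff and M. Rivain, "Masking against side-channel attacks: A formal security proof," in *Proc. EUROCRYPT*, 2013.

[6] A. Duc, S. Dziembowski, and S. Faust, "Unifying leakage models: From probing attacks to noisy leakage," in *Proc. EUROCRYPT*, 2014.

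[7] A. Battistello, J.-S. Coron, E. Prouff, and R. Zeitoun, "Horizontal side-channel attacks and countermeasures on the ISW masking scheme," in *Proc. CHES*, 2016.

[8] S. Belaïd, V. Grosso, and F.-X. Standaert, "Masking and leakage-resilient primitives: One, the other(s) or both?" *Cryptogr. Commun.*, vol. 7, 2015.

[9] C. Borgs, J. Chayes, J. Kahn, and L. Lovász, "Left and right convergence of graphs with bounded degree," *Random Struct. Algorithms*, vol. 42, 2013.

[10] G. Barthe, F. Dupressoir, S. Faust, B. Grégoire, F.-X. Standaert, and P.-Y. Strub, "Parallel implementations of masking schemes and the bounded moment leakage model," in *Proc. EUROCRYPT*, 2017.

[11] S. Shamai and S. Verdú, "Worst-case power-constrained noise for binary-input channels," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[12] J. Pääkkönen, "Optimal additive integer masks for one-guess vulnerability under an absolute-moment budget," arXiv:2611.16066, 2026.

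[13] H. Xiao and S. Devadas, "PAC privacy: Automatic privacy measurement and control of data processing," in *Proc. CRYPTO*, 2023.

[14] N. Kamoun, L. Bossuet, and A. Ghazel, "Correlated power noise generator as a low cost DPA countermeasures to secure hardware AES cipher," in *Proc. Int. Conf. Signals, Circuits Syst.*, 2009.

[15] P. J. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.*, vol. 9, 1981.

[16] F. Farokhi and H. Sandberg, "Ensuring privacy with constrained additive noise by minimizing Fisher information," *Automatica*, vol. 99, 2019.

[17] I. Z. Ruzsa and G. J. Székely, "Convolution quotients of nonnegative functions," *Monatsh. Math.*, vol. 95, 1983.

[18] L. Pomatto, P. Strack, and O. Tamuz, "Stochastic dominance under independent noise," *J. Polit. Econ.*, vol. 128, 2020.

[19] R. L. Dobrushin, "Estimates of semi-invariants for the Ising model at low temperatures," *Amer. Math. Soc. Transl. Ser. 2*, vol. 177, 1996.

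[20] A. D. Scott and A. D. Sokal, "The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma," *J. Stat. Phys.*, vol. 118, 2005.

[21] S. Faust, T. Rabin, L. Reyzin, E. Tromer, and V. Vaikuntanathan, "Protecting circuits from leakage: The computationally-bounded and noisy cases," in *Proc. EUROCRYPT*, 2010.

[22] S. Dziembowski and S. Faust, "Leakage-resilient computation via matrix refreshing," arXiv:2611.04876, 2026.

[23] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, 1994.

[24] L. Giraitis and D. Surgailis, "Multivariate Appell polynomials and the central limit theorem," in *Dependence in Probability and Statistics*. Birkhäuser, 1986.

[25] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977, ch. 9.
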